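# A Sharp Threshold for the Outage Statistics of Separately-Correlated Rician Fading MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian approximation of MIMO mutual information describes the center of its distribution. Small outage probabilities depend instead on the moment generating function at a replica number $\nu$ that grows with the number $n$ of antennas. We determine how far the theory of separately-correlated Rician channels extends in this direction, in the worst case over channels. Let $\theta$ be the product of the largest eigenvalues of the two correlation matrices, with the input covariance absorbed at the transmit side. The threshold is $\nu\theta=8$.

Below it, the outage probability can be estimated to any relative accuracy by a randomized algorithm whose cost is polynomial in the dimensions, $1/\theta$, and the inverse accuracy. For channel sequences with bounded norms and convergent joint moments, the outage exponent exists and depends only on these moments.

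These conclusions fail arbitrarily close above the threshold. Two sequences with the same limiting moments can have outage probabilities differing by a factor larger than $e^{n^2}$, approximation within a factor $e^{n^2}$ is NP-hard, and the exponent is uncomputable. The counterexamples are square channels with no transmit correlation, arbitrarily weak receive correlation, a nearly scalar line-of-sight matrix, and a large but bounded Rice factor.

## I. Introduction

The reliability of a slowly fading multiple-input multiple-output (MIMO) link is governed by the lower tail of its mutual information [1]. A standard model accounting for spatial correlation and a line-of-sight (LOS) component is the separately-correlated Rician channel
$$H=\bar H+R^{1/2}WT^{1/2}.$$

The center of the distribution is well understood. Moustakas *et al.* [2] obtained the asymptotic mean and variance for Rayleigh fading by the replica method, and Taricco [3] extended the calculation to Rician fading. Dumont *et al.* [4] justified the formula for the mean, and Hachem *et al.* [5] proved a central limit theorem. More general correlation structures are treated in [6], [7].

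Less is known about the tail. Kazakopoulos *et al.* [8] derived the outage exponent of the iid Rayleigh channel by a Coulomb gas method, and Karadimitrakis *et al.* [9] treated its Gallager bound. Large deviations of uncorrelated noncentral matrices were studied by Hardy and Kuijlaars [10] and by Guionnet and Huang [11]. These works use a unitary invariance which is lost when correlation and a LOS component are both present.

The results of [3] are obtained at a fixed replica number $\nu$, and they involve the channel only through traces of functions of $\bar H,R,T$. Outage probabilities of order $e^{-cn^2}$ require $\nu$ proportional to $n$. We ask up to which replica number such a description remains possible. The answer involves the two eigenvalues that appear in the Gaussianity condition of [3]:
$$\nu_c=\frac{8}{\sigma_{\max}(R)\,\sigma_{\max}(T)} .$$

Our contributions are the following.

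- Below $\nu_c$, the Chernoff bound on the outage probability is tight up to a polynomial factor, and the outage probability can be estimated efficiently. The large-system exponent exists and is given by a recursion, with no commutation assumption on $\bar H,R,T$ (Theorem 1).
- The constant $8$ cannot be increased. Arbitrarily close above $\nu_c$, the exponent need not exist, is not determined by the limiting joint moments, and is uncomputable. The finite-size problem is NP-hard (Theorem 2).

The first part applies the known method of convex matrix potentials, due to Guionnet and Shlyakhtenko [12] and developed by Jekel [13]. Most of the work lies in the second part, which shows that an arbitrarily small loss of convexity is enough to encode graph coloring.

The resulting picture resembles the threshold of Weitz [14] and Sly [15] for the hard-core model. We use the hardness results of Petrank [16] and of Culf and Mastel [18], the latter based on $\mathrm{MIP}^*=\mathrm{RE}$ [17]. Two further ideas are borrowed: encoding constraints by orthogonal projections, as in the projective packings of [19], and using a spectral gap to distinguish matrices with the same moments, as in [20].

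### A. Notation and basic results

The adjoint of $A$ is $A^*$, its Frobenius norm is $\|A\|$, and its spectral norm is $\sigma_{\max}(A)$. Gradients and Hessians refer to the real inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. The standard Gaussian tail function is $\mathsf Q$. A *projection* is an orthogonal projection, and a *measurement* is a family of three mutually orthogonal projections with sum $I$. We use the fact that $A\mapsto\operatorname{tr}\phi(A)$ is convex on Hermitian matrices whenever $\phi$ is convex.

## II. MIMO channel model

The received vector is $y=Hx+z$, where $z$ is standard complex Gaussian noise and
$$H=\bar H+R^{1/2}WT^{1/2}\in\mathbb C^{n_R\times n_T}.$$
The matrices $R,T$ are nonnegative definite, and $W$ has iid $\mathcal N_c(0,1)$ entries. The receiver knows $H$. We write $n=n_R$.

### A. Normalizations

The input covariance is fixed and absorbed into $\bar H$ and $T$, as in [3]. The Rice factor and the SNR are
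$$K=\frac{\|\bar H\|^2}{\operatorname{tr}R\,\operatorname{tr}T},\qquad \rho=\frac{(K+1)\operatorname{tr}R\,\operatorname{tr}T}{n}.$$
We assume throughout that
$$\theta\triangleq\sigma_{\max}(R)\,\sigma_{\max}(T)>0 .$$

### B. Asymptotic setting

A sequence of channels with $n\to\infty$ is *convergent* if:

- $n_T/n$ has a finite positive limit;
- the spectral norms of $\bar H$, $R$, and $nT$ are bounded;
- $n^{-1}\operatorname{tr}$ of every well-formed square product of the factors $\bar H,\bar H^*,R,nT$ converges.

These limits are the *joint moments* of the sequence. The simplest example is the *replication* of a fixed channel, namely $(\bar H_0\otimes I_N,\ R_0\otimes I_N,\ N^{-1}T_0\otimes I_N)$ with $N\to\infty$.

## III. Channel mutual information and cumulant generating function

The mutual information, its moment and cumulant generating functions, and the outage probability at rate $t$ are
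$$\mathcal I(H)=\ln\det(I+HH^*),\qquad G(\nu)=\mathsf E\,e^{-\nu\mathcal I},\qquad g(\nu)=\ln G(\nu),\qquad P_o(t)=\mathsf P(\mathcal I\le t).$$

### A. The replica number of a rate

For $\nu\ge0$, let $\mathsf P_\nu$ be the tilted law, with density $e^{-\nu\mathcal I}/G(\nu)$ with respect to $\mathsf P$. Then $\mathsf E_\nu\mathcal I=-g'(\nu)$, and
$$P_o(t)=e^{g(\nu)+\nu t}\;\mathsf E_\nu\big[e^{\nu(\mathcal I-t)}\mathbf 1\{\mathcal I\le t\}\big]\le e^{g(\nu)+\nu t}. \tag{1}$$
The *replica number of the rate* $t$ is the smallest tilt that makes outage typical:
$$\nu(t)\triangleq\inf\{\nu\ge0:\ \mathsf P_\nu(\mathcal I\le t)\ge1/2\}.$$
If $0<\nu(t)<\infty$, continuity gives $\mathsf P_{\nu(t)}(\mathcal I\le t)=1/2$.

### B. Convexity

Under $\mathsf P_\nu$, the density of $W$ is proportional to $e^{-\Phi_\nu}$, where
$$\Phi_\nu(W)=\|W\|^2+\nu\,\mathcal I(\bar H+R^{1/2}WT^{1/2}).$$

**Lemma 1.** *As a function of $W$, the mutual information is Lipschitz with constant $L=\sqrt{\theta n}$. If $0\le\nu\theta\le\kappa<8$, the Hessian of $\Phi_\nu$ lies between $m=2-\kappa/4$ and $m'=2+2\kappa$.*

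*Proof.* The gradient of $\mathcal I$ with respect to $H$ is $2(I+HH^*)^{-1}H$, whose singular values are at most $1$. The function $\phi(y)=\ln(1+y^2)$ satisfies $\phi''\le2$ and
$$\phi''(y)+\frac14=\frac{(y^2-3)^2}{4(1+y^2)^2}\ge0 .$$
Since $\mathcal I(H)=\frac12\operatorname{tr}\phi\begin{pmatrix}0&H\\H^*&0\end{pmatrix}$, both $\mathcal I+\|H\|^2/8$ and $\|H\|^2-\mathcal I$ are convex in $H$. Both claims now follow from $\|R^{1/2}\Delta T^{1/2}\|^2\le\theta\|\Delta\|^2$. ∎

### C. Saddlepoints at large Rice factor

Consider now $n_T=n$, $T=I/(\beta n)$ with $\beta\ge1$, and $R>0$. Set
$$Z=\frac{W}{\sqrt{\beta n}},\qquad J(Z)=\mathcal I(\bar H+R^{1/2}Z),\qquad \mathcal E(\kappa')=\min_Z\{\kappa'J(Z)+\|Z\|^2\}.$$

**Lemma 2.** *Let $\sigma_{\max}(R)\le2$. For every $Z_0$,*
$$\mathsf P\big(|J(Z)-J(Z_0)|\le2n/\sqrt\beta\big)\ge\tfrac12e^{-\beta n\|Z_0\|^2}. \tag{2}$$
*Moreover, uniformly for bounded $\kappa'>0$ and bounded $\sigma_{\max}(\bar H)$,*
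$$g(\kappa'\beta n)=-\beta n\,\mathcal E(\kappa')+O(\sqrt\beta\,n^2). \tag{3}$$

*Proof.* By Markov's inequality, the ball $\|Z\|^2\le2n/\beta$ has probability at least $1/2$. The ball is symmetric, so translating it by $Z_0$ multiplies its probability by at least $e^{-\beta n\|Z_0\|^2}$. Since $J$ is $\sqrt{2n}$-Lipschitz, (2) follows.

Applying (2) at a minimizer gives the lower bound in (3). For the upper bound, $J\ge0$ gives
$$G(\kappa'\beta n)\le \mathsf E\,e^{-\kappa'(\beta-1)nJ}\le e^{-(\beta-1)n\mathcal E(\kappa')}\,\mathsf E\,e^{(\beta-1)n\|Z\|^2}=e^{-(\beta-1)n\mathcal E(\kappa')}\beta^{n^2},$$
and $\mathcal E(\kappa')\le\kappa'J(0)=O(n)$. ∎

The minimum defining $\mathcal E$ can be reduced to a choice of basis. Fix $\kappa_0>0$ and put $X=R^{-1}$, $B=R^{-1/2}\bar H$, and $A=BB^*$. Then
$$J(Z)=\ln\det R+\min_{S>0}\big\{\operatorname{tr}\big[S\big(X+(B+Z)(B+Z)^*\big)\big]-\ln\det S-n\big\}.$$
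Add $\|Z\|^2/\kappa_0$. For fixed $S$, the minimum over $Z$ is attained at
$$Z_S=(I+\kappa_0S)^{-1}B-B .$$
Define
$$f(\lambda)=\frac{\lambda}{1+\kappa_0\lambda},\qquad v(\lambda;x,a)=x\lambda-\ln\lambda-1+af(\lambda).$$
For $S=\sum_k\xi_ku_ku_k^*$ with $\{u_k\}$ orthonormal, we obtain
$$J(Z_S)+\frac{\|Z_S\|^2}{\kappa_0}\le\ln\det R+\sum_kv(\xi_k;\,u_k^*Xu_k,\,u_k^*Au_k), \tag{4}$$
and *the minimum of the right side over $S$ equals $\mathcal E(\kappa_0)/\kappa_0$.*

**Lemma 3.** *If $\kappa_0>8$, there is $a_0>0$ such that $v(\cdot\,;1,a_0)$ has exactly two global minimizers $\lambda_0<\lambda_1$. Both have $v''>0$ and satisfy*
$$1+\frac{a_0}{(1+\kappa_0\lambda_j)^2}=\frac1{\lambda_j}. \tag{5}$$

*Proof.* We have
$$v'(\lambda;1,a)=\frac{a-\psi(\lambda)}{(1+\kappa_0\lambda)^2},\qquad\psi(\lambda)=\frac{(1-\lambda)(1+\kappa_0\lambda)^2}{\lambda}.$$
On $(0,1)$, $\psi'$ has the sign of $-2\kappa_0\lambda^2+\kappa_0\lambda-1$, whose discriminant is $\kappa_0(\kappa_0-8)>0$. Hence $\psi$ decreases from $\infty$, increases, and then decreases to $0$.

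For $a$ strictly between the two critical values of $\psi$, the function $v$ has exactly two local minima, both nondegenerate. The right one is lower when $a$ is near the lower critical value, and the left one is lower when $a$ is near the upper critical value. They are therefore equal for some $a_0$. Equation (5) is $v'=0$. ∎

## IV. The threshold

**Theorem 1 (below the threshold).** *Let $0<\kappa<8$.*

*(a) There is $c_\kappa>0$ such that, for every channel and every rate $t$ with $\theta\nu(t)\le\kappa$,*
$$\frac{c_\kappa}{1+\nu\sqrt{\theta n}}\;e^{g(\nu)+\nu t}\le P_o(t)\le e^{g(\nu)+\nu t},\qquad\nu=\nu(t).$$

*(b) For such rates, a randomized algorithm computes $P_o(t)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. Its cost is polynomial in $n_R,n_T,1/\theta,1/\varepsilon$, counting real arithmetic operations, evaluations of $\mathcal I$, and random draws at unit cost. The same holds for $G(\nu)$ when $0\le\nu\theta\le\kappa$.*

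*(c) Consider a convergent sequence of channels and $s_1>0$ with $s_1n\theta\le\kappa$ for all large $n$. For $0\le s\le s_1$, the limit $\mu(s)=\lim n^{-1}\mathsf E_{sn}\mathcal I$ exists and depends only on the joint moments. Moreover,*
$$\lim\frac{g(sn)}{n^2}=-\int_0^s\mu(u)\,du,$$
*and, for every $r>\mu(s_1)$,*
$$\lim-\frac{\ln P_o(nr)}{n^2}=\max_{0\le s\le s_1}\int_0^s(\mu(u)-r)\,du .$$
*For the replication of a channel with rational entries, and rational $s,s_1,r$, these limits are computable to any precision.*

*Proof.* See Appendix A. ∎

**Remark 1.** The function $\mu$ is obtained from the recursion $W_0=0$, $H_k=\bar H+R^{1/2}W_kT^{1/2}$,
$$W_{k+1}=(1-h)W_k-hsn\,R^{1/2}(I+H_kH_k^*)^{-1}H_kT^{1/2}+\sqrt{2h}\,\Xi_k, \tag{6}$$
where the $\Xi_k$ are independent copies of $W$. For small $h$, the limit of $n^{-1}\mathsf E\,\mathcal I(H_k)$ differs from $\mu(s)$ by $O(e^{-mkh/2}+\sqrt h)$, with $m=2-\kappa/4$.

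**Theorem 2 (above the threshold).** *Let $\kappa>8$ and $\eta>0$. There are a real $a_0>0$, positive integers $\beta,s$, and a rational $r>0$ with the following properties. Let $\mathcal C$ be the class of channels with $n_T=n_R=n$ and*
$$T=\frac{I}{\beta n},\qquad\sigma_{\max}(R-I)\le\eta,\qquad\sigma_{\max}(\bar H-\sqrt{a_0}\,I)\le\eta,$$
$$\theta sn\le\kappa,\qquad\theta\,\nu(nr)\le\kappa .$$
*Let $\mathcal L$ denote either $n^{-2}\ln P_o(nr)$ or $n^{-2}g(sn)$.*

*(a) There are two convergent sequences in $\mathcal C$, with the same dimensions and the same joint moments, such that $\liminf\mathcal L$ along the first exceeds $\limsup\mathcal L$ along the second by at least $4$. Alternating between them gives a convergent sequence along which $\mathcal L$ has no limit.*

*(b) For channels in $\mathcal C$ with rational entries, it is NP-hard to approximate $\mathcal L$ within $1$. Equivalently, it is NP-hard to approximate $P_o(nr)$ or $G(sn)$ within a factor $e^{n^2}$.*

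*(c) No algorithm, given a rational channel whose replications lie in $\mathcal C$ for all large $N$, always outputs a number within distance $1$ of the interval $[\liminf_N\mathcal L,\ \limsup_N\mathcal L]$.*

*Proof.* See Appendices B–D. ∎

**Remark 2.** By Theorem 1(c), the two sequences in part (a) have the same limit of $n^{-2}g(s'n)$ whenever $s'(1+\eta)/\beta<8$. Thus no procedure that continues this limit from the subcritical range can be correct for all channels above the threshold. This does not contradict the formulas of [3], which concern bounded $\nu$.

**Remark 3.** The threshold is a worst-case one, and particular channels may remain tractable beyond it. The Rice factor in Theorem 2 is close to $a_0\beta$ when $\eta$ is small. It is bounded in $n$, but it is large and depends on $\kappa$ and $\eta$.

## V. Analytic examples

**Exponential correlation.** Let the input be isotropic, and let both correlation matrices be proportional to $(\alpha^{|i-j|})$, with $0\le\alpha<1$. The largest eigenvalue of this matrix is at most $(1+\alpha)/(1-\alpha)$. Hence, for every LOS matrix,
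$$\nu_c=\frac8\theta\ge\frac{8(K+1)n_T}{\rho}\Big(\frac{1-\alpha}{1+\alpha}\Big)^2 .$$

**Scalar LOS matrix.** Let $\bar H=\sqrt{27}\,I$, $R=I$, and $T=I/(\beta n)$. By (4),
$$\mathcal E(\kappa)=n\min_y\{\kappa\ln(1+y^2)+(y-\sqrt{27})^2\}.$$
For $\kappa<8$, the unique minimizer solves $y+\kappa y/(1+y^2)=\sqrt{27}$. By (3) and the convexity of $g$, we have $\mu(\kappa\beta)\to\ln(1+y^2)$ as $\beta\to\infty$.

As $\kappa$ increases from $0$ to $8$, this limit falls from $\ln28$ to $\ln4$. At large Rice factor, Theorem 1 therefore covers rates down to about $42\%$ of the ergodic rate. The channels constructed for Theorem 2 are small perturbations of this one: as $\kappa\downarrow8$, their parameters satisfy $a_0\to27$ and $r\to\ln4$.

**Cutoff rate.** With Gaussian codebooks and coherence time $\tau$, the cutoff rate is $-\tau^{-1}\ln\mathsf E\det(I+HH^*/2)^{-\tau}$ [1]. This is $-g(\tau)/\tau$ for the channel $H/\sqrt2$. Since $sn$ in Theorem 2 is an integer, the statements on $g$ apply to the cutoff rate with the threshold $\tau\theta=16$.

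## VI. Conclusions

For separately-correlated Rician fading, three worst-case transitions occur at the same replica number $8/\theta$. Below it, the outage probability can be estimated efficiently, the outage exponent is determined by the joint moments, and the exponent of a replicated channel is computable. Above it, each property fails for some channels with arbitrarily weak one-sided correlation, the first under the usual assumption that NP-hard problems have no efficient randomized algorithms. We have not treated the boundary case $\nu\theta=8$, nor determined the threshold under a prescribed bound on the Rice factor.

## Appendix

### A. Proof of Theorem 1

Let $p=2n_Rn_T$. For a probability law $\pi\propto e^{-\Phi}$ on $\mathbb R^p$ with $mI\le\nabla^2\Phi\le m'I$, we use three published results.

1. *Isoperimetry* [21]. If $F$ is $L$-Lipschitz and $\pi(F\le t)=1/2$, then $\pi(F\le t-u)$ and $\pi(F>t+u)$ are at most $\mathsf Q(\sqrt m\,u/L)$ for $u>0$. Also, every $L$-Lipschitz $F$ has variance at most $L^2/m$.
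2. *Sampling and integration* [22]. Given an approximate minimizer of $\Phi$, one can sample $\pi$ within total variation $\varepsilon$, and estimate $\int e^{-\Phi}$ within a factor $1\pm\varepsilon$ with probability $1-\varepsilon$. The cost is polynomial in $p$, $m'/m$, and $1/\varepsilon$.
3. *Langevin iteration* [23, Th. 1]. Let $x_{k+1}=x_k-h'\nabla\Phi(x_k)+\sqrt{2h'}\,\xi_k$, with independent standard Gaussian $\xi_k$ and $h'\le2/(m+m')$. The quadratic Wasserstein distance $d_k$ between the law of $x_k$ and $\pi$ satisfies
$$d_k\le(1-mh')^kd_0+1.65\,(m'/m)\sqrt{h'p}.$$

By Lemma 1, these apply to $\mathsf P_\nu$ whenever $\nu\theta\le\kappa$. The minimizer $W_*$ of $\Phi_\nu$ satisfies $\|W_*\|\le\|\nabla\Phi_\nu(0)\|/m\le\nu L/m$, and it can be located by gradient descent.

*Part (a).* The upper bound is (1). If $\nu(t)=0$, then $P_o(t)\ge1/2$. Otherwise, for $\nu=\nu(t)$, the expectation in (1) is at least
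$$e^{-1}\,\mathsf P_\nu(t-1/\nu<\mathcal I\le t)\ge e^{-1}\Big[\frac12-\mathsf Q\Big(\frac{\sqrt m}{\nu L}\Big)\Big]\ge\frac{c_\kappa}{1+\nu L}.$$

*Part (b).* The claim on $G(\nu)$ follows from result 2. For $P_o(t)$, put $b(\nu)=g(\nu)+\nu t$ and consider the grid of multiples of $1/L$ in $[0,\kappa/\theta]$. Let $\nu'$ be the largest grid point not exceeding $\nu(t)$. Either $\nu'=\nu(t)$ or, by result 1,
$$e^{b(\nu')-b(\nu(t))}\le\mathsf E_{\nu(t)}\,e^{(\mathcal I-t)_+/L}=O(1).$$
Estimate $e^{b}$ at all grid points within a factor $1\pm\varepsilon/3$, and let $\hat\nu$ minimize the estimate. By part (a), the expectation in (1) at $\hat\nu$ is at least a constant times $(1+\kappa L/\theta)^{-1}$. It is the mean of a variable in $[0,1]$, so polynomially many samples estimate it within a factor $1\pm\varepsilon/3$. Equation (1) then gives $P_o(t)$.

*Part (c).* Here $L=O(1)$ and $p=O(n^2)$. Recursion (6) is the Langevin iteration for $\Phi_{sn}$ with $h'=h/2$. Integration by parts gives $\mathsf E_{sn}\|W-W_*\|^2\le p/m$, so $d_0=O(n)$. Result 3 yields, uniformly in $n$ and $s\le s_1$,
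$$n^{-1}\big|\mathsf E\,\mathcal I(H_k)-\mathsf E_{sn}\mathcal I\big|=O(e^{-mkh/2}+\sqrt h). \tag{7}$$

Fix $h$ and $k$. Outside an event of exponentially small probability, $\sigma_{\max}(\Xi_j)\le2(\sqrt{n_R}+\sqrt{n_T})$ for all $j<k$. The spectral norms of $W_j/\sqrt n$ and $H_j$, $j\le k$, are then bounded independently of $n$. We may therefore replace the square roots, $(1+x)^{-1}$, and $\ln(1+x)$ by polynomials, with arbitrarily small error in spectral norm. The exceptional event is negligible, since all quantities grow at most polynomially in the $\Xi_j$.

Thus $n^{-1}\mathsf E\,\mathcal I(H_k)$ is approximated by the expected normalized trace of a fixed polynomial in $\bar H$, $R$, $nT$, the $\Xi_j/\sqrt n$, and their adjoints. Regard each $\Xi_j$ as a corner of a Gaussian Hermitian matrix of order $n_R+n_T$. By asymptotic freeness [24, Th. 5.4.5], this trace converges, and its limit is a finite sum over noncrossing pairings of expressions in the joint moments. Together with (7), this proves the claim on $\mu(s)$.

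The functions $-n^{-1}g'(sn)$ are nonincreasing and uniformly bounded. Integration gives the limit of $n^{-2}g(sn)$, uniformly on $[0,s_1]$.

Let $r>\mu(s_1)$. The variance of $\mathcal I$ under $\mathsf P_{s_1n}$ is $O(1)$, so $\nu(nr)\le s_1n$ for large $n$. Part (a) and (1) then give
$$\ln P_o(nr)=\min_{0\le\nu\le s_1n}\{g(\nu)+\nu nr\}+O(\ln n),$$
which proves the formula for the exponent.

For a replicated rational channel, the joint moments are computable and all the error bounds above are effective. Hence $\mu(s)$ is computable. It is monotone and bounded, so its integrals and the stated maximum are computable as well. ∎

### B. From colorings to projections

In this appendix all implied constants are absolute.

A *triple* $\mathcal U=(U_1,U_2,F)$ of order $d$ consists of two $d\times d$ unitary matrices and a matrix with $\sigma_{\max}(F)\le1$. Its *defect* is
$$\operatorname{def}(\mathcal U)=\min\ \frac1d\sum_{c=1}^3\big(\|U_1a_c-a_cU_1\|^2+\|U_2a_c-a_cU_2\|^2+\|a_cFa_c\|^2\big),$$
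where the minimum is over measurements $(a_1,a_2,a_3)$.

**Lemma 4.** *Let $0\le a_c\le I$, $c=1,2,3$, belong to a unital $*$-algebra of matrices. Suppose that $\|a_c^2-a_c\|$, $\|a_ca_{c'}\|$ for $c\ne c'$, and $\|I-\sum_ca_c\|$ are at most $\zeta$. Then the algebra contains a measurement $(e_c)$ with $\|e_c-a_c\|=O(\zeta)$.*

*Proof.* On $[0,1]$ we have $|\mathbf 1\{x\ge1/2\}-x|\le2x(1-x)$. Hence $e_1=\mathbf 1\{a_1\ge1/2\}$ is within $2\zeta$ of $a_1$. The matrix $a_2'=(I-e_1)a_2(I-e_1)$ is within $O(\zeta)$ of $a_2$, and therefore so is $e_2=\mathbf 1\{a_2'\ge1/2\}$, which is orthogonal to $e_1$. Take $e_3=I-e_1-e_2$. ∎

We now associate with a triple a matrix $M$ of order $n=12d$. Index twelve blocks by the pairs $(j,c)$, with $j\in\{0,1,2,3\}$ and $c\in\{1,2,3\}$, and also number them $i=1,\dots,12$. Let $\Theta$ be the Hermitian block matrix with the following blocks, their adjoints in the transposed positions, and zeros elsewhere:

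- $\Theta_{(j,c),(j',c')}=I$, if $c\ne c'$ and either $j=j'$ or $j=0$;
- $\Theta_{(3,c),(j,c')}=U_j$, if $c\ne c'$ and $j\in\{1,2\}$;
- $\Theta_{(1,c),(2,c)}=F$.

Then $\sigma_{\max}(\Theta)\le11$, so $\Gamma=I+\Theta/24$ has spectrum in $[1/2,3/2]$. Define
$$Y=\Gamma^{1/2},\qquad\Lambda=\bigoplus_{i=1}^{12}i\,I_d,\qquad M=Y\Lambda Y^{-1},\qquad D=\frac{M+M^*}2 .$$
Let $Y_i$ be the $i$th block column of $Y$. Since $Y_i^*Y_{i'}=\Gamma_{ii'}$, the matrix $\Pi_i=Y_iY_i^*$ is the projection onto the eigenspace of $M$ with eigenvalue $i$.

For $0<\delta\le1/3$ and a projection $P$, put
$$V(P)=\|MP-PDP\|^2-\delta\operatorname{tr}P .$$
Expanding the square shows that, for Hermitian $\Delta=P\Delta P$,
$$\|MP-\Delta\|^2=\operatorname{tr}(M^*MP)-\|PDP\|^2+\|\Delta-PDP\|^2. \tag{8}$$

**Lemma 5.**

*(i) There is a projection of rank $n/3$ with $V(P)/n\le-\delta/3+O(\operatorname{def}(\mathcal U))$.*

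*(ii) If some projection has $V(P)/n\le-\delta/3+\delta^2$, then $\operatorname{def}(\mathcal U)=O(\sqrt\delta)$.*

*Proof.* (i) Let $(a_c)$ attain the defect, and let $p$ be block diagonal with blocks $p_{(j,c)}=a_c$. It is a projection of rank $4d=n/3$, and $\|p\Theta p\|^2=O(d\operatorname{def}(\mathcal U))$.

Put $\hat Y=Yp$, and let $P$ be the projection onto the range of $\hat Y$. The matrices $P-\hat Y\hat Y^*$ and $p-\hat Y^*\hat Y=-p\Theta p/24$ have the same nonzero eigenvalues. Since $M\hat Y=\hat Y\Lambda$, the Hermitian matrix $\Delta=\hat Y\Lambda\hat Y^*$ satisfies
$$\Delta=P\Delta P,\qquad MP-\Delta=M(P-\hat Y\hat Y^*).$$
By (8), $\|MP-PDP\|\le\|MP-\Delta\|=O(\|p\Theta p\|)$.

(ii) The hypothesis implies
$$\|MP-PDP\|^2\le\delta n,\qquad\operatorname{tr}P\ge n/3-\delta n .$$
Choose an orthonormal eigenbasis $\{u_k\}$ of $PDP$ in the range of $P$, with eigenvalues $\xi_k$. Then $\sum_k\|(M-\xi_k)u_k\|^2\le\delta n$.

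Assign $k$ to a nearest $i\in\{1,\dots,12\}$ to $\xi_k$. Every other eigenvalue of $M$ is at distance at least $1/2$ from $\xi_k$, and $Y$ has bounded condition number. Hence $\|(I-\Pi_i)u_k\|=O(\|(M-\xi_k)u_k\|)$. Grouping the vectors gives mutually orthogonal projections $P_i$ with sum $P$ and
$$\|(I-\Pi_i)P_i\|^2=O(\delta d).$$

Put $p_i=Y_i^*P_iY_i$, so that $0\le p_i\le I$. We have
$$p_i^2=Y_i^*P_i\Pi_iP_iY_i,\qquad p_i\Gamma_{ii'}p_{i'}=Y_i^*P_i\Pi_i\Pi_{i'}P_{i'}Y_{i'},$$
$$\operatorname{tr}p_i=\operatorname{tr}P_i-\|(I-\Pi_i)P_i\|^2 .$$
Therefore $\|p_i^2-p_i\|$ and $\|p_i\Theta_{ii'}p_{i'}\|$ are $O(\sqrt{\delta d})$, and $\sum_i\operatorname{tr}p_i\ge4d-O(\delta d)$.

The sums $q_j=\sum_cp_{(j,c)}$ thus satisfy $\|q_j^2-q_j\|=O(\sqrt{\delta d})$. Consequently,
$$\sum_j\|I-q_j\|^2=\sum_j\big[\operatorname{tr}(I-q_j)+\operatorname{tr}(q_j^2-q_j)\big]=O(\sqrt\delta\,d).$$

Write $\approx$ for equality up to $O(\delta^{1/4}\sqrt d)$ in Frobenius norm. Suppose that a unitary $U$ satisfies $p_{(j,c)}Up_{(j',c')}\approx0$ for all $c\ne c'$. Inserting $q_{j'}\approx I$ and $q_j\approx I$ gives
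$$p_{(j,c)}U\approx p_{(j,c)}Up_{(j',c)}\approx Up_{(j',c)} .$$
The identity blocks of $\Theta$ now show that $p_{(j,c)}\approx a_c\triangleq p_{(0,c)}$ for every $j$. The blocks $U_j$ give $a_cU_j\approx U_ja_c$, and the blocks $F$ give $a_cFa_c\approx0$. Lemma 4 turns $(a_c)$ into a measurement with the same properties. ∎

Next we choose unitary matrices that impose a block structure on the measurement. Let $g_1$ be the $3\times3$ elementary matrix with an extra $1$ in position $(1,2)$, and let $g_2$ be the permutation matrix of a 3-cycle. Conjugates and commutators give all elementary matrices, so $g_1,g_2$ generate $\mathrm{SL}_3(\mathbb Z)$.

This group has Kazhdan's property (T) [25]: there is a constant $k_0$ such that, in every unitary representation, each vector $\xi$ lies within $k_0\max_j\|g_j\xi-\xi\|$ of the invariant subspace.

For a prime $\wp$ and a nontrivial character $\chi$ of $\mathbb F_\wp^*$, let $\pi_\chi$ be the natural representation of $\mathrm{SL}_3(\mathbb Z)$ on the functions $\phi:\mathbb F_\wp^3\setminus\{0\}\to\mathbb C$ satisfying $\phi(tx)=\chi(t)\phi(x)$. Its dimension is $q=\wp^2+\wp+1$. In a basis indexed by lines, each $\pi_\chi(g)$ is a permutation matrix multiplied by a diagonal matrix of roots of unity.

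**Lemma 6.** *Let $(\chi_\omega)_{\omega\in\Omega}$ be distinct nontrivial characters, and let $U_j=\bigoplus_\omega\pi_{\chi_\omega}(g_j)\otimes I_N$. Let $\operatorname{def}^\circ(\mathcal U)$ be the minimum of $d^{-1}\sum_c\|a_cFa_c\|^2$ over measurements of the form $a_c=\bigoplus_\omega I_q\otimes a_{\omega,c}$. Then*
$$\operatorname{def}(\mathcal U)\le\operatorname{def}^\circ(\mathcal U)=O(\operatorname{def}(\mathcal U)).$$

*Proof.* The action factors through the whole of $\mathrm{SL}_3(\mathbb F_\wp)$, which is transitive on nonzero vectors and on linearly independent pairs. Hence every operator commuting with the action on all functions is a linear combination of the dilations $\phi\mapsto\phi(t\,\cdot)$ and the all-ones matrix.

On the space of $\pi_\chi$, the dilations are scalar and the all-ones matrix vanishes. The $\pi_\chi$ are therefore irreducible and pairwise inequivalent. So the commutant of $U_1,U_2$ consists exactly of the matrices $\bigoplus_\omega I_q\otimes b_\omega$. This gives the first inequality.

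For the second, average an optimal measurement over conjugation by the finite group. This is the orthogonal projection onto the commutant, and it preserves $0\le a_c\le I$. By property (T), it moves each $a_c$ by $O(\sqrt{d\operatorname{def}(\mathcal U)})$. Apply Lemma 4 within the commutant. ∎

### C. From projections to channels

**Proposition 7.** *Fix $\kappa>8$, $\eta>0$, and $\gamma>0$. There are constants $a_0,\beta,s,r$ of the types stated in Theorem 2, and $\gamma',\epsilon>0$, with the following property. To each triple $\mathcal U$ of order $d$ one can assign matrices $\bar H^\circ,R^\circ$ of order $n=12d$ and a number $w$, given by (9) and (12) below.*

*Suppose that $n\ge\epsilon^{-3}$, and that $\bar H$ and the Hermitian matrix $R$ are within $\epsilon^3$ of $\bar H^\circ,R^\circ$ in spectral norm. Then the channel $(\bar H,R,I/(\beta n))$ lies in $\mathcal C$, and both*
$$n^{-2}\ln P_o(nr)-sr\qquad\text{and}\qquad n^{-2}g(sn)$$
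*are at least $w+2$ if $\operatorname{def}(\mathcal U)\le\gamma'$, and at most $w-2$ if $\operatorname{def}(\mathcal U)\ge\gamma$.*

*Proof.* By Lemma 5, we can fix $\delta$ and then $\gamma'$ so that:

- if $\operatorname{def}(\mathcal U)\ge\gamma$, every projection has $V(P)/n\ge-\delta/3+\delta^2$;
- if $\operatorname{def}(\mathcal U)\le\gamma'$, some projection of rank $n/3$ has $V(P)/n\le-\delta/3+\delta^2/2$.

Fix rational numbers $8<\kappa_0<\kappa_1<\kappa$. Implied constants below depend only on these numbers and $\kappa$. The parameter $\epsilon$ is chosen last and is sufficiently small.

*Step 1: the two branches.* Take $a_0,\lambda_0,\lambda_1$ from Lemma 3, and let $v_*$ be the common minimum value. By the implicit function theorem, the two minimizers continue to smooth local minimizers $\lambda_j(x,a)$ near $(1,a_0)$, with smooth values $\varphi_j(x,a)$. Since $v$ is coercive, its global minimum there is $\min(\varphi_0,\varphi_1)$.

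Put
$$\alpha=-\frac{f(\lambda_1)-f(\lambda_0)}{\lambda_1-\lambda_0},\qquad\ell=\alpha\lambda_j+f(\lambda_j),\qquad c_j=\frac{(\alpha+f'(\lambda_j))^2}{2v''(\lambda_j;1,a_0)}.$$
The choice of $\alpha$ makes $\ell$ independent of $j$. Strict concavity of $f$ gives $c_0,c_1>0$. Write $c=c_0+c_1$. Taylor expansion gives, for bounded $y,z$,
$$\varphi_j(1+\epsilon\alpha y+\epsilon^2z,\ a_0+\epsilon y)=v_*+\epsilon\ell y+\epsilon^2(\lambda_jz-c_jy^2)+O(\epsilon^3).$$

*Step 2: the channel.* With $M,D$ from Appendix B, define
$$\Sigma=\frac{c\,(M^*M-\delta I)-2c_0D^2}{\lambda_1-\lambda_0},$$
$$R^\circ=(I+\epsilon\alpha D+\epsilon^2\Sigma)^{-1},\qquad\bar H^\circ=(R^\circ)^{1/2}(a_0I+\epsilon D)^{1/2}. \tag{9}$$
The matrices $X,A,B$ of Section III-C then satisfy, in spectral norm,
$$X=I+\epsilon\alpha D+\epsilon^2\Sigma+O(\epsilon^3),\qquad A=a_0I+\epsilon D+O(\epsilon^3),\qquad B=\sqrt{a_0}\,I+O(\epsilon).$$

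Let $r_j=-\ln\lambda_j$, so that $r_1<r_0$, and choose a rational $r$ within $\epsilon^3$ of $(2r_0+r_1)/3$. Choose an integer $\beta\in[\epsilon^{-6},2\epsilon^{-6}]$ for which $s=\kappa_0\beta$ is an integer.

*Step 3: the minimum.* Consider an orthonormal basis $\{u_k\}$ with labels $j_k\in\{0,1\}$. Let $S$ have these eigenvectors, with eigenvalues $\lambda_{j_k}(u_k^*Xu_k,u_k^*Au_k)$. Call the right side of (4) the *cost* of the labeled basis. The minimum cost is $\mathcal E(\kappa_0)/\kappa_0$.

Let $P$ be the projection onto the span of the vectors labeled $1$, and put $y_k=u_k^*Du_k$. By Step 1, the cost equals
$$\ln\det R^\circ+nv_*+\epsilon\ell\operatorname{tr}D+\epsilon^2\Big[\lambda_0\operatorname{tr}\Sigma+(\lambda_1-\lambda_0)\operatorname{tr}(\Sigma P)-\sum_kc_{j_k}y_k^2\Big]+O(n\epsilon^3).$$
We have
$$\sum_{j_k=1}y_k^2\le\|PDP\|^2,$$
$$\sum_{j_k=0}y_k^2\le\|(I-P)D(I-P)\|^2=\operatorname{tr}D^2-2\operatorname{tr}(D^2P)+\|PDP\|^2 .$$
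Both are equalities when the basis diagonalizes the two compressions of $D$. Substituting $\Sigma$ and using (8), we find that the least cost for a given $P$ is
$$\mathcal E_0+c\,\epsilon^2V(P)+O(n\epsilon^3), \tag{10}$$
where
$$\mathcal E_0=\ln\det R^\circ+nv_*+\epsilon\ell\operatorname{tr}D+\epsilon^2(\lambda_0\operatorname{tr}\Sigma-c_0\operatorname{tr}D^2).$$

We need two more facts about a labeled basis. First, $\bar H+R^{1/2}Z_S=R^{1/2}(I+\kappa_0S)^{-1}B$ is within $O(\epsilon)$, in spectral norm, of the matrix with eigenvectors $u_k$ and eigenvalues $\sqrt{a_0}/(1+\kappa_0\lambda_{j_k})$. By (5),
$$J(Z_S)=r_1\operatorname{tr}P+r_0(n-\operatorname{tr}P)+O(n\epsilon). \tag{11}$$

Second, changing one label changes the cost by $O(\epsilon^2)$, by Step 1. It changes $Z_S$ by a bounded matrix of rank one. Since the gradient of $\mathcal I$ has spectral norm at most $1$, it changes $J(Z_S)$ by $O(1)$.

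Finally, set
$$w=-s\Big[\frac{\mathcal E_0}{n}+c\,\epsilon^2\Big(-\frac\delta3+\frac{3\delta^2}4\Big)\Big]. \tag{12}$$

*Step 4: large defect.* If $\operatorname{def}(\mathcal U)\ge\gamma$, then (1), (3), and (10) give
$$n^{-2}\ln P_o(nr)-sr\le n^{-2}g(sn)\le w-\tfrac14sc\,\epsilon^2\delta^2+O(\beta\epsilon^3).$$
Since $\beta\ge\epsilon^{-6}$, the right side is at most $w-2$ for small $\epsilon$.

*Step 5: small defect.* Suppose that $\operatorname{def}(\mathcal U)\le\gamma'$. Take the projection of rank $n/3$ provided at the start of the proof, and a labeled basis of least cost for it. By (11), $J(Z_S)=nr+O(n\epsilon)$.

Again by (11), changing $O(n\epsilon)$ labels in one direction or the other moves $J(Z_S)$ to either side of $nr-2n\epsilon^3$. Make these changes one at a time. Some intermediate labeling gives a matrix $Z_0$ with
$$nr-2n\epsilon^3-O(1)\le J(Z_0)\le nr-2n\epsilon^3,$$
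and its cost has increased by only $O(n\epsilon^3)$. Since $n\epsilon^3\ge1$, equations (4) and (10) yield
$$\frac{\|Z_0\|^2}{\kappa_0}\le\mathcal E_0+c\,\epsilon^2n\Big(-\frac\delta3+\frac{\delta^2}2\Big)-nr+O(n\epsilon^3).$$
The event in (2) implies $J(Z)\le nr$, because $\beta^{-1/2}\le\epsilon^3$. Therefore
$$n^{-2}g(sn)\ge n^{-2}\ln P_o(nr)-sr\ge w+\tfrac14sc\,\epsilon^2\delta^2-O(\beta\epsilon^3)\ge w+2 .$$

*Step 6: membership in $\mathcal C$.* For small $\epsilon$, the bounds involving $\eta$ hold, and $\kappa_1\sigma_{\max}(R)\le\kappa$. Put $\nu_1=\kappa_1\beta n$. Then $\theta sn<\theta\nu_1\le\kappa$, and it remains to prove $\nu(nr)\le\nu_1$.

In a labeled basis of minimum cost, change every label to $1$. The resulting matrix $Z_1$ satisfies
$$\kappa_0J(Z_1)+\|Z_1\|^2\le\mathcal E(\kappa_0)+O(n\epsilon^2),\qquad J(Z_1)=nr_1+O(n\epsilon).$$
Hence $\mathcal E(\kappa_1)\le\mathcal E(\kappa_0)+(\kappa_1-\kappa_0)nr_1+O(n\epsilon)$. By (3),
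$$\begin{aligned}\ln\mathsf P_{\nu_1}(\mathcal I>nr)&\le g(sn)-g(\nu_1)-(\nu_1-sn)nr\\&\le-\beta n^2\big[(\kappa_1-\kappa_0)(r-r_1)-O(\epsilon)\big].\end{aligned}$$
This is less than $-\ln2$ for small $\epsilon$, as required. ∎

### D. Proof of Theorem 2

We apply Proposition 7 with an absolute constant $\gamma>0$ small enough for all three parts.

*Part (a).* Let $\wp\to\infty$ through the primes, and take three distinct nontrivial characters $\chi_1,\chi_2,\chi_3$. On $\mathbb C^3\otimes\mathbb C^q$, put
$$F=\operatorname{diag}(1,e^{2\pi\mathrm j/3},e^{4\pi\mathrm j/3})\otimes I_q,\qquad\mathrm j=\sqrt{-1}.$$
Consider the two triples with this $F$ and with, respectively,
$$U_j=\bigoplus_{k=1}^3\pi_{\chi_1}(g_j)\qquad\text{and}\qquad U_j=\bigoplus_{k=1}^3\pi_{\chi_k}(g_j).$$

The first has defect zero: use the projections onto the three Fourier basis vectors of $\mathbb C^3$, tensored with $I_q$. For the second, every measurement of the form in Lemma 6 commutes with the unitary $F$. Thus $\operatorname{def}^\circ=1$, and the defect is bounded below by an absolute positive constant.

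In both triples, $F$ commutes with $U_1,U_2$. Every word in the three matrices and their adjoints is therefore a power of $F$ times the image of some $g\in\mathrm{SL}_3(\mathbb Z)$. If $g=I$, the two traces coincide. Otherwise $g$ is nonscalar modulo $\wp$ for large $\wp$, so it fixes at most $\wp+2$ lines. Then $|\operatorname{tr}\pi_\chi(g)|\le\wp+2$, and both normalized traces tend to zero.

The two triples thus have the same limiting moments. The blocks of $\bar H^\circ$ and $R^\circ$ are approximable in spectral norm, uniformly over triples, by fixed polynomials in $U_1,U_2,F$ and their adjoints. The two channel sequences are therefore convergent, with the same joint moments and the same limit of $w$. Proposition 7 proves (a).

*Encoding a graph.* Let $\mathcal G$ be a multigraph with $e$ edges and no loops or isolated vertices. Define
$$\operatorname{def}_N(\mathcal G)=\min\ \frac1{eN}\sum_{\text{edges }xy}\ \sum_{c=1}^3\operatorname{tr}(a_{x,c}\,a_{y,c}),$$
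where the minimum is over assignments of a measurement on $\mathbb C^N$ to each vertex. In particular, $\operatorname{def}_1$ is the least fraction of monochromatic edges in a 3-coloring. We use two published results, each valid for some absolute constant $\gamma_*>0$.

- It is NP-hard to distinguish $\operatorname{def}_1(\mathcal G)=0$ from $\operatorname{def}_1(\mathcal G)\ge\gamma_*$ [16].
- There is a computable map from Turing machines to multigraphs such that $\inf_N\operatorname{def}_N(\mathcal G)=0$ if the machine halts, and $\inf_N\operatorname{def}_N(\mathcal G)\ge\gamma_*$ otherwise. This is the assignment version of 3-coloring in [18, Sec. 8.1], with edge probabilities written as multiplicities.

We first make the graph regular by cloning vertices, as in [26]. Let $\Omega$ be the set of $2e$ half-edges. For half-edges $\omega,\omega'$ at vertices $x,y$ joined by $m_{xy}$ edges, put
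$$b_{\omega\omega'}=\frac{m_{xy}}{\deg x\,\deg y}.$$
This matrix is symmetric and stochastic, and its nonzero entries are at least $e^{-2}$.

Choose a prime $2e+2\le\wp\le4e+4$ and distinct nontrivial characters $\chi_\omega$. Set $U_j=\bigoplus_\omega\pi_{\chi_\omega}(g_j)$. Let $F$ be a zero–one matrix with at most one $1$ in each row and column, and exactly $\lfloor qb_{\omega\omega'}\rfloor$ ones in block $(\omega,\omega')$. Such a matrix exists because $b$ is doubly stochastic. Call the resulting triple $\mathcal U_{\mathcal G}$.

Consider a measurement for $\mathcal U_{\mathcal G}\otimes I_N$ of the form in Lemma 6, where $d=2eqN$. Since $q\ge e^2$, the quantity $d^{-1}\sum_c\|a_c(F\otimes I_N)a_c\|^2$ lies between $1/2$ and $1$ times
$$\frac1{2eN}\sum_{\omega,\omega'}b_{\omega\omega'}\sum_c\operatorname{tr}(a_{\omega,c}\,a_{\omega',c}).$$
The last expression is the expected objective of $\operatorname{def}_N(\mathcal G)$ when each vertex independently adopts the measurement of a uniformly chosen half-edge at that vertex. Its minimum is therefore $\operatorname{def}_N(\mathcal G)$. Lemma 6 gives
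$$\operatorname{def}(\mathcal U_{\mathcal G}\otimes I_N)\le\operatorname{def}_N(\mathcal G)=O\big(\operatorname{def}(\mathcal U_{\mathcal G}\otimes I_N)\big). \tag{13}$$

*Part (b).* The order $n=24eq$ is polynomial in $e$, and $n\ge\epsilon^{-3}$ for all but finitely many graphs. We compute rational $\bar H,R$ within $\epsilon^3$ of (9), and $w$ within $1/4$. This takes polynomial time: only a fixed accuracy is needed, and all square roots, inverses, and logarithms are applied to matrices with spectra in fixed compact subintervals of $(0,\infty)$. By (13) with $N=1$ and Proposition 7, an approximation of $\mathcal L$ within $1$ distinguishes $\operatorname{def}_1(\mathcal G)=0$ from $\operatorname{def}_1(\mathcal G)\ge\gamma_*$.

*Part (c).* Replacing $\mathcal U$ by $\mathcal U\otimes I_N$ replicates the channel and leaves $w$ unchanged. It also preserves the spectral-norm errors of the rational approximation. Repeating an assignment along the diagonal, and padding the remaining dimensions, shows that $\operatorname{def}_N(\mathcal G)\to\inf_{N'}\operatorname{def}_{N'}(\mathcal G)$.

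Hence, for all large $N$, the two quantities in Proposition 7 are at least $w+2$ if the machine halts and at most $w-2$ otherwise. An algorithm as in (c) would decide the halting problem. ∎

## References

[1] İ. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

[2] A. L. Moustakas, S. H. Simon, and A. M. Sengupta, "MIMO capacity through correlated channels in the presence of correlated interferers and noise: A (not so) large $N$ analysis," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] G. Taricco, "Asymptotic mutual information statistics of separately-correlated Rician fading MIMO channels," arXiv:0712.4011.

[4] J. Dumont, W. Hachem, S. Lasaulce, P. Loubaton, and J. Najim, "On the capacity achieving covariance matrix for Rician MIMO channels: An asymptotic approach," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] W. Hachem, M. Kharouf, J. Najim, and J. W. Silverstein, "A CLT for information-theoretic statistics of non-centered Gram random matrices," arXiv:1107.0145.

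[6] X. Zhang, S. Song, and K. B. Letaief, "Fundamental limits of non-centered non-separable channels and their application in holographic MIMO communications," arXiv:2304.00223.

[7] Z. Zhuang, A. Tang, X. Zhang, D. Xu, and S. Song, "A unified framework for characterizing general MIMO channels," arXiv:2610.08932.

[8] P. Kazakopoulos, P. Mertikopoulos, A. L. Moustakas, and G. Caire, "Living at the edge: A large deviations approach to the outage MIMO capacity," arXiv:0907.5024.

[9] A. Karadimitrakis, A. L. Moustakas, and R. Couillet, "Gallager bound for MIMO channels: Large-$N$ asymptotics," arXiv:1711.08632.

[10] A. Hardy and A. B. J. Kuijlaars, "Large deviations for a non-centered Wishart matrix," arXiv:1204.6261.

[11] A. Guionnet and J. Huang, "Asymptotics of rectangular spherical integrals," *J. Funct. Anal.*, vol. 285, 2023.

[12] A. Guionnet and D. Shlyakhtenko, "Free diffusions and matrix models with strictly convex interaction," *Geom. Funct. Anal.*, vol. 18, 2009.

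[13] D. Jekel, "An elementary approach to free entropy theory for convex potentials," *Anal. PDE*, vol. 13, 2020.

[14] D. Weitz, "Counting independent sets up to the tree threshold," in *Proc. STOC*, 2006.

[15] A. Sly, "Computational transition at the uniqueness threshold," in *Proc. FOCS*, 2010.

[16] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.

[17] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[18] E. Culf and K. Mastel, "RE-completeness of entangled constraint satisfaction problems," arXiv:2410.21223.

[19] L. Mančinska, D. E. Roberson, and A. Varvitsiotis, "On deciding the existence of perfect entangled strategies for nonlocal games," *Chicago J. Theor. Comput. Sci.*, 2016.

[20] I. Farah, D. Jekel, and J. Pi, "Quantum expanders and quantifier reduction for tracial von Neumann algebras," arXiv:2310.06197.

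[21] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[22] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," in *Proc. FOCS*, 2006.

[23] A. S. Dalalyan and A. Karagulyan, "User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient," *Stochastic Process. Appl.*, vol. 129, 2019.

[24] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[25] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge Univ. Press, 2008.

[26] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. STOC*, 2001.
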